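# Worst-Case Splitting Orders and Gaps of Eigenvalues and Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perturbation expansions of symmetric eigenvalues depend on the order at which a multiple eigenvalue splits and on the gaps in the spectrum. We determine how bad both can be. Eigenvalues of real symmetric pencils of sizes $p$ and $q$ coincide if their directional derivatives agree up to order $pq$, and this order cannot be lowered. For large $n$ and $3\le D\le n$, the least distance between distinct eigenvalues of an $n\times n$ symmetric integer matrix, with entries bounded by $h$ and at most $D$ nonzero entries per row, is $(Dh)^{-\Theta(n^2)}$. It is $n^{-\Theta(n^2)}$ for graphs and $2^{-\Theta(n^2)}$ for trees. For two Hermitian matrices of fixed sizes $p$ and $q$ over the Gaussian integers, the least nonzero distance between their eigenvalues has exact order $h^{1-pq}$. We also obtain corresponding bounds for singular values.

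**Key words.** Eigenvalue gap, directional derivative, error bound, integer matrix, hyperbolic polynomial

## 1 Introduction

Local methods for eigenvalue optimization rest on expansions of the eigenvalues $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ of a real symmetric matrix (see, for example, [9]). Hiriart-Urruty and Ye [7] computed the directional derivative $\lambda_m'(X;\Delta)$, and Torki [16] computed the second-order one. Lu and Pong [11] made these expansions quantitative. In particular, they proved that

$$|\lambda_m(X+\Delta)-\lambda_m(X)-\lambda_m'(X;\Delta)|\le \frac{4}{r_m}\|\Delta\|^2\qquad\text{if }\|\Delta\|<\frac{r_m}{2},\tag{1}$$

where $2r_m$ is the distance from $\lambda_m(X)$ to the nearest different eigenvalue. Their second-order bound along a direction also involves the multiplicities and gaps of the compression of $\Delta$ to an eigenspace. Each further order involves a further compression, as in Kato's reduction process [8].

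Two questions therefore arise. How many orders can it take for a multiple eigenvalue to split? And how small can $r_m$ be when the data are integers? The second question also governs the precision needed to distinguish eigenvalues or to compute an individual eigenvector.

A discriminant argument shows that splitting occurs by order $n(n-1)/2$ if it occurs at all. The same argument bounds the gaps of an integer matrix with entries at most $h$ from below by $(nh)^{-O(n^2)}$ (see Mahler [12]). The classical symmetric examples, such as Wilkinson's tridiagonal matrices [17], have an exponent that is only linear in $n$. Abrams, Landau, Pommersheim and Srivastava [1] constructed integer matrices with gap $h^{-n^2/16+o(n^2)}$, and zero-one matrices with gap $2^{-n^2/64+o(n^2)}$. Their matrices are not symmetric. We know of no earlier symmetric examples with a quadratic exponent.

In this paper, we show that the quadratic bounds have the right order for symmetric matrices.

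- Distinct eigenvalues of real symmetric pencils of sizes $p$ and $q$ can first differ at order $pq$, and no later. Within one $n\times n$ pencil, splitting can be delayed to order $\lfloor n^2/4\rfloor$.
- For large $n$, all $h\ge1$ and $3\le D\le n$, the least gap of a symmetric integer matrix with entries bounded by $h$ and at most $D$ nonzero entries per row is $(Dh)^{-\Theta(n^2)}$. In particular, some graphs have gap $n^{-\Omega(n^2)}$, and some trees of maximum degree three have gap $2^{-\Omega(n^2)}$. Without a sparsity constraint we reach $h^{-n^2/8+O(n)}$ for $h\ge2$.
- For fixed $p,q$, the least nonzero distance between eigenvalues of two Hermitian matrices of these sizes over $\mathbb Z[i]$, with entries bounded by $h$, has exact order $h^{1-pq}$.

These bounds improve on [1] even if symmetry is ignored. They also exceed what counting suggests, since there are only $2^{O(n^2)}$ graphs and $2^{O(n)}$ nonisomorphic trees on $n$ vertices. We do not determine the best coefficient of $n^2$ for a single pencil or a single matrix. For pencils this is a version of the problem of the largest $A_k$ singularity on a plane curve of given degree [4].

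Our constructions first place an eigenvalue very close to an integer and then raise that small distance to a high power. For polynomials this device is due to Mignotte [13], and it is also used in [1]. To carry it out with symmetric matrices, we use the Helton–Vinnikov theorem [6], chains whose resolvents agree to high order, and trace forms in the manner of Bender [3] and Hanselka [5]. The doubling in Section 4.1 follows Wilkinson's example, and the factor $\log n$ in the exponent for graphs uses a theorem of Alon and Vu [2].

Section 2 fixes notation and collects four lemmas. Section 3 treats splitting orders, and Section 4 treats gaps. Singular values are considered in Section 5.

## 2 Notations and technical preliminaries

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, $\|\cdot\|$ for the spectral norm, and $e_j$ for the coordinate vectors. The least distance between two distinct eigenvalues of $A$ is denoted by $\operatorname{gap}(A)$, with $\operatorname{gap}(A)=\infty$ if there is no such pair. Graphs are simple and are identified with their adjacency matrices. The letter $c$ denotes positive constants, which are absolute unless stated otherwise.

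A *pencil* of size $n$ is a family $X+t\Delta$ with $X,\Delta\in\mathcal S^n$. For small $t>0$, each $\lambda_m(X+t\Delta)$ is a convergent power series in $t$ (see [8, Chapter II]). We call this series a *branch*. Its $k$th coefficient, multiplied by $k!$, is the directional derivative of order $k$. The order of vanishing of a series at $t=0$ is denoted by $\operatorname{ord}$.

The first lemma is classical.

**Lemma 1.**

*(i) Distinct branches $\lambda,\mu$ of pencils of sizes $p,q$ satisfy $\operatorname{ord}(\lambda-\mu)\le pq$. Distinct branches of one pencil of size $n$ satisfy $\operatorname{ord}(\lambda-\mu)\le n(n-1)/2$.*

*(ii) Let $\rho\ge1$. If $\alpha\ne\beta$ are algebraic integers of degrees $p,q$ whose conjugates have modulus at most $\rho$, then $|\alpha-\beta|\ge(2\rho)^{1-pq}$. If $A\in\mathcal S^n$ has integer entries and $\|A\|\le\rho$, then $\operatorname{gap}(A)\ge(2\rho)^{-n(n-1)/2}$.*

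*Proof.* For (i), let $f,g\in\mathbb R[t][x]$ be monic irreducible factors of the two characteristic polynomials that vanish on $\lambda$ and $\mu$. All their roots are $O(1+|t|)$.

If $f\ne g$, their resultant is thus a nonzero polynomial in $t$ of degree at most $pq$. It is the product of $\lambda-\mu$ and other root differences, which are bounded near $t=0$. Hence $\operatorname{ord}(\lambda-\mu)\le pq$. If $f=g$ has degree $d\le\min\{p,q\}$, we use its discriminant instead. This has degree at most $d(d-1)$ and contains the factor $(\lambda-\mu)^2$. For one pencil, we use the discriminant of the product of the distinct irreducible factors.

For (ii), the corresponding resultants and discriminants are nonzero integers, and every root difference has modulus at most $2\rho$. ∎

A real form $F(x,s,t)$ of degree $d$, monic in $x$, is *strictly hyperbolic* if $F(\cdot,s,t)$ has $d$ distinct real roots for all real $(s,t)\ne(0,0)$. This is an open condition, since it suffices to check it on the unit circle. The next lemma is a case of the Helton–Vinnikov theorem [6, 10].

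**Lemma 2.** *If $F$ is strictly hyperbolic of degree $d$, then $F(x,s,t)=\det(xI-sX-t\Delta)$ for some $X,\Delta\in\mathcal S^d$.*

The following is a weak form of the main result of [2].

**Lemma 3.** *There is $k_0\ge2$ such that, for every $k\ge k_0$, some invertible $k\times k$ zero-one matrix has an entry of modulus at least $k^{k/3}$ in its inverse.*

Let $K$ be the path on the vertices $1,\dots,b$, where $b\ge2$. For $|\theta|\le1$, define

$$K_\theta=K+\theta e_be_b^T,\qquad R_\theta(z)=e_1^T(zI-K_\theta)^{-1}e_1 .$$

**Lemma 4.** *If $z$ is real with $|z|\ge4$, and $\theta\ne\theta'$ lie in $[-1,1]$, then*

$$|R_\theta(z)|\le\frac2{|z|},\qquad 0<|R_\theta(z)-R_{\theta'}(z)|\le2\Big(\frac2{|z|}\Big)^{2b}.$$

*Proof.* Since $\|K_\theta\|\le2$, all eigenvalues of $zI-K_\theta$ have modulus at least $|z|/2$. This gives the first bound. The $(1,b)$ entry of $(zI-K_\theta)^{-1}$ is $1/\det(zI-K_\theta)$. The resolvent identity therefore yields

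$$R_\theta(z)-R_{\theta'}(z)=\frac{\theta-\theta'}{\det(zI-K_\theta)\det(zI-K_{\theta'})},$$

and the second bound follows. ∎

## 3 Worst-case splitting order of eigenvalues

We begin with two hyperbolic curves whose entire intersection lies at one point. Rationality of their coefficients will be needed in Section 4.2.

**Proposition 1.** *Let $1\le p\le q$. There are strictly hyperbolic forms $F,G$ of degrees $p,q$, with rational coefficients, such that $F(\cdot,1,t)$ and $G(\cdot,1,t)$ have analytic roots $\lambda(t)$ and $\mu(t)$ satisfying*

$$\lambda(0)=\mu(0)=0,\qquad\operatorname{ord}(\lambda-\mu)=pq.$$

*Proof.* Put $w_j=t$ for odd $j$ and $w_j=s$ for even $j$. Let $J(s,t)$ be the symmetric tridiagonal $p\times p$ matrix with

$$J_{j,j+1}=jw_j\quad(1\le j<p),\qquad J_{pp}=pw_p,$$

and with all other diagonal entries zero. Define $F=\det(xI-J(s,t))$.

If $st\ne0$, all off-diagonal entries $J_{j,j+1}$ are nonzero, so the eigenvalues are simple. If exactly one of $s,t$ vanishes, $J$ splits into blocks of size at most two. Its eigenvalues are then as follows:

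- for $t=0$, they are $0$, the numbers $\pm js$ for even $j<p$, and $ps$ if $p$ is even;
- for $s=0$, they are the numbers $\pm jt$ for odd $j<p$, and $pt$ if $p$ is odd.

Thus $F$ is strictly hyperbolic.

Expanding the determinant shows that $F(0,s,t)$ is a nonzero multiple of $t^p$. Since $0$ is a simple root of $F(\cdot,1,0)$, the root through it satisfies

$$\lambda(t)=a\,t^p+O(t^{p+1}),\qquad a\ne0.\tag{2}$$

We look for $G$ in the form

$$G=\frac{FQ+\epsilon x^q}{1+\epsilon},\tag{3}$$

where $Q$ is a form of degree $q-p$, monic in $x$, and $\epsilon\ne0$ is small and rational. Suppose that this $G$ is strictly hyperbolic. Then $0$ is a simple root of $G(\cdot,1,0)$. Near the origin, $G(x,1,t)$ equals $x-\mu(t)$ times a nonvanishing function. Substituting $x=\lambda(t)$ in (3) and using (2), we get

$$\operatorname{ord}(\lambda-\mu)=\operatorname{ord}(\lambda^q)=pq.$$

It remains to choose $Q$ and $\epsilon$. Let $Q_0$ be a product of $\lfloor(q-p)/2\rfloor$ factors $x^2-\rho_j^2(s^2+t^2)$. Here the $\rho_j$ are distinct integers exceeding both $1$ and $\max_{s^2+t^2=1}\|J(s,t)\|$.

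**Case 1.** $q-p$ is even. Take $Q=Q_0$. Then $FQ$ is strictly hyperbolic, and so is $G$ for small $\epsilon$.

**Case 2.** $q-p$ is odd. Take $Q=(x-\gamma s)Q_0$, with $\gamma\ne0$ small and rational. A multiple root of $FQ$ can only be a common root of $F$ and $x-\gamma s$. Because $F(0,s,t)$ vanishes only at $t=0$, compactness shows that such a point is proportional to $(\gamma,1,t)$ with $t$ small and $\lambda(t)=\gamma$.

If $p$ is even, choose $\gamma$ with $a\gamma<0$. By (2) there is no such point, and we finish as in Case 1.

If $p$ is odd, there is exactly one such point $(\gamma,1,t_0)$. Near it,

$$(FQ)(x,1,t)=(x-\lambda(t))(x-\gamma)\,w(x,t),\qquad w\ne0 .$$

Choose the sign of $\epsilon$ so that $\epsilon\gamma^q/w(\gamma,t_0)<0$, and fix a small $\eta>0$. For $t$ in a fixed neighborhood of $t_0$ and all small $\epsilon$ of this sign, $(FQ+\epsilon x^q)/w$ is negative at $x=\gamma$ and positive at $x=\gamma\pm\eta$. It therefore has two distinct real roots near $\gamma$. The other roots remain real and simple. Outside this neighborhood in the projective line of $(s,t)$, all roots remain real and simple by compactness. Hence $G$ is strictly hyperbolic. ∎

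The main theorem of this section follows.

**Theorem 1.** *Let $p,q\ge1$. If branches of pencils of sizes $p$ and $q$ have the same directional derivatives of orders $0,1,\dots,pq$, then they are equal. There are pencils of these sizes with branches whose directional derivatives agree at orders $0,1,\dots,pq-1$ and differ at order $pq$.*

*Proof.* The first assertion is Lemma 1(i). For the second, assume $p\le q$ and apply Lemma 2 to the forms in Proposition 1. ∎

We next consider a single pencil. Quadratic delay can occur at every position in the spectrum, including the largest eigenvalue.

**Corollary 1.** *For $n\ge2$, let $\kappa(n)$ be the largest finite value of*

$$\operatorname{ord}\big(\lambda_m(X+t\Delta)-\lambda_{m+1}(X+t\Delta)\big)\tag{4}$$

*over all $X,\Delta\in\mathcal S^n$ and $m<n$. Then*

$$\lfloor n^2/4\rfloor\le\kappa(n)\le n(n-1)/2 .$$

*Moreover, if $n\ge8$, then for each prescribed $m<n$ there is a pencil for which (4) is finite and at least $n^2/8$.*

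*Proof.* The upper bound is Lemma 1(i). For the lower bound, take the direct sum of the pencils representing $F$ and $G$, with $p=\lfloor n/2\rfloor$ and $q=\lceil n/2\rceil$.

For the last assertion, let $d=\lfloor(n-1)/2\rfloor$. By openness, there is an irreducible strictly hyperbolic form $F$ of degree $d$. Fix $j\le d$, and let $\lambda(t)$ be the $j$th largest root of $F(\cdot,1,t)$.

The forms of degree $d$ with no $x^d$ term make up a space of dimension $d(d+3)/2$. It therefore contains some $E\ne0$ with

$$k:=\operatorname{ord}E(\lambda(t),1,t)\ge d(d+3)/2-1\ge n^2/8 .$$

This order is finite, since $F(\cdot,1,t)$ is the minimal polynomial of $\lambda(t)$ over $\mathbb R(t)$. For small $\epsilon\ne0$, the form $F+\epsilon E$ is strictly hyperbolic, and its $j$th root differs from $\lambda$ at order exactly $k$.

Represent both forms by Lemma 2 and take the direct sum. The two roots have ranks $2j-1$ and $2j$. Add $n-2d\in\{1,2\}$ constant $1\times1$ blocks above or below the spectrum. A suitable choice of $j$ and of these blocks gives any ranks $m,m+1$. ∎

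## 4 Worst-case gaps of eigenvalues

### 4.1 Symmetric integer matrices

The next proposition turns an eigenvalue close to a given number into two eigenvalues that are much closer to each other.

**Proposition 2.** *Let $W\in\mathcal S^a$ have an eigenvalue $\mu$ with $0<|\mu-\lambda_0|\le\epsilon$, and a corresponding eigenvector whose $r$th entry is nonzero. Let $B_+,B_-$ be symmetric matrices with no eigenvalue in $\Omega=\{\lambda\in\mathbb R:0<|\lambda-\lambda_0|\le\epsilon\}$. Suppose that $g_\pm(\lambda)=e_1^T(\lambda I-B_\pm)^{-1}e_1$ satisfy*

$$\lim_{\lambda\to\lambda_0}g_\pm(\lambda)=0,\qquad0<|g_+-g_-|\le\delta\ \text{ on }\Omega .$$

*Then the matrices*

$$A_\pm=\begin{pmatrix}W&e_re_1^T\\ e_1e_r^T&B_\pm\end{pmatrix}$$

*have eigenvalues $\lambda_\pm$, strictly between $\lambda_0$ and $\mu$, with $0<|\lambda_+-\lambda_-|\le\delta$.*

*Proof.* After changing signs if necessary, we may assume $\mu>\lambda_0$. Let $W'$ be $W$ without row and column $r$, and let $y$ be column $r$ without its diagonal entry. The spectral decomposition of $W'$ gives

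$$\psi(\lambda):=\lambda-W_{rr}-y^T(\lambda I-W')^{-1}y=\lambda-W_{rr}-\sum_j\frac{\omega_j}{\lambda-\nu_j},$$

where we retain only the poles with $\omega_j>0$. Thus $\psi'\ge1$ away from the poles, and $\psi\to-\infty$ as a pole is approached from the right.

Normalize the given eigenvector so that its $r$th entry is $1$. Its equations show that $y$ lies in the range of $\mu I-W'$. Hence $\mu$ is not a pole, and $\psi(\mu)=0$.

Conversely, if $\lambda\in\Omega$ is not a pole and $\psi(\lambda)=g_\pm(\lambda)$, then $\lambda$ is an eigenvalue of $A_\pm$. An eigenvector has $r$th entry $1$ and remaining parts $(\lambda I-W')^\dagger y$ and $(\lambda I-B_\pm)^{-1}e_1$, where $\dagger$ denotes the pseudoinverse.

Let $\alpha$ be the largest among $\lambda_0$ and the poles below $\mu$. The functions $g_\pm$ are strictly decreasing on $(\lambda_0,\mu]$ and tend to $0$ at $\lambda_0$. So $\phi_\pm=\psi-g_\pm$ have derivative at least $1$ on $(\alpha,\mu]$, and $\phi_\pm(\mu)>0$. Their limit at $\alpha$ is $-\infty$ if $\alpha$ is a pole, and is $\psi(\lambda_0)<0$ otherwise. They therefore have zeros $\lambda_\pm\in(\alpha,\mu)$.

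Finally,

$$\phi_+(\lambda_-)=g_-(\lambda_-)-g_+(\lambda_-)$$

is nonzero and has modulus at most $\delta$. Since $\phi_+'\ge1$, we conclude that $0<|\lambda_+-\lambda_-|\le\delta$. ∎

We now describe a sparse choice of $B_\pm$ for $\lambda_0\in\{0,1\}$. To each vertex of the weighted path $K_{\pm1}$, attach a leaf if $\lambda_0=0$, or a pendant path with two vertices if $\lambda_0=1$. Eliminating the pendant vertices gives $g_\pm(\lambda)=R_{\pm1}(z)$, where

$$z=\lambda-\frac1\lambda\quad(\lambda_0=0),\qquad z=\lambda-\frac{\lambda}{\lambda^2-1}\quad(\lambda_0=1).$$

In both cases, $0<|\lambda-\lambda_0|\le1/16$ implies $|z|\ge1/(4|\lambda-\lambda_0|)\ge4$. By Lemma 4, Proposition 2 applies whenever $\epsilon\le1/16$, with $\delta=2(8\epsilon)^{2b}$.

Let $A_0$ be defined like $A_\pm$, with $K$ in place of $K_{\pm1}$. Take two copies of $A_0$ and join their path vertices numbered $b$ by an edge. We call the resulting matrix $A$ the *double comb* of $W$. It has size $2a+4b$ if $\lambda_0=0$, and $2a+6b$ if $\lambda_0=1$.

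On vectors that are even or odd under exchange of the copies, $A$ acts as $A_+$ or $A_-$. Hence

$$\operatorname{gap}(A)\le|\lambda_+-\lambda_-|\le2(8\epsilon)^{2b}.\tag{5}$$

Each new row has at most three nonzero entries, and each copy of row $r$ gains one. If $W$ is a tree or a connected bipartite graph, so is $A$.

**Proposition 3.** *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, the following symmetric matrices exist with size at most $n$:*

*(i) a tree of maximum degree three with gap at most $2^{-n^2/120+O(n)}$;*

*(ii) for each $3\le D\le n$, a connected bipartite graph of maximum degree at most $D$ with gap at most $D^{-cn^2}$;*

*(iii) for each integer $h\ge2$, a matrix with entries in $\{0,1,h\}$, at most three nonzero entries per row, and gap at most $h^{-n^2/16+O(n)}$;*

*(iv) for each integer $h\ge2$, a matrix with entries in $\{0,1,h\}$ and gap at most $h^{-n^2/8+O(n)}$.*

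*The implied constants are absolute. In each case, the bound is realized by two nonzero eigenvalues of the same sign.*

*Proof.* (i) For a rooted tree $T$, define recursively

$$y(T)=1-\sum_j\frac1{y(T^{(j)})},$$

where the $T^{(j)}$ are the subtrees at the children of the root. These numbers are the pivots when $I-T$ is eliminated from the leaves. If all are nonzero, then $I-T$ is invertible, and the root entry of its inverse is $1/y(T)$.

Let $C$ be a root with two leaves, and let $C'$ be a root whose only child is the root of $C$. Then $y(C)=-1$ and $y(C')=2$. Set $T_0=C$, and build $T_{k+1}$ using three new vertices:

- $v_1$, whose only child is the root of $T_k$;
- $v_2$, whose children are $v_1$ and the root of a copy of $C$;
- the new root $v_3$, whose children are $v_2$ and the root of a copy of $C'$.

If $y=y(T_k)<0$, the pivots at these vertices are

$$\frac{y-1}{y},\qquad\frac{y-2}{y-1},\qquad\frac{y}{4-2y}.$$

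All are nonzero, and induction gives $-4^{-k}\le y(T_k)<0$.

The tree $T_k$ has $3+10k$ vertices and maximum degree at most three, and its root has degree two. The root entry of $(I-T_k)^{-1}$ has modulus at least $4^k$. By the spectral theorem, $T_k$ has an eigenvalue $\mu$ with $0<|\mu-1|\le4^{-k}$ and an eigenvector that is nonzero at the root.

Form the double comb at the root with $\lambda_0=1$, $k=\lfloor(n-12)/40\rfloor$ and $b=\lfloor n/12\rfloor$. It has at most $n$ vertices, and (5) gives the bound.

(ii) If $D<k_0+2$, we use (i). Otherwise, put

$$k=\min\{D-2,\lfloor n/16\rfloor\},\qquad l=\lfloor n/(8k)\rfloor .$$

For large $n$ we have $k\ge k_0$, $k\ge\sqrt D$ and $n/16\le kl\le n/8$.

Lemma 3 gives a $k\times k$ zero-one matrix $C$ and indices $\alpha,\beta$ with $|(C^{-1})_{\alpha\beta}|\ge k^{k/3}$. Let $N$ be block upper bidiagonal, with $l$ diagonal blocks $C$ and superdiagonal blocks $e_\beta e_\alpha^T$. The upper right block of $N^{-1}$ is

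$$\pm(C^{-1}e_\beta e_\alpha^T)^{l-1}C^{-1},$$

and its $(\alpha,\beta)$ entry is $\pm((C^{-1})_{\alpha\beta})^l$.

The bipartite graph $\begin{pmatrix}0&N\\N^T&0\end{pmatrix}$ therefore has a nonzero eigenvalue of modulus at most $k^{-n/48}$. Its degrees are at most $k+1$. Let $W$ be a connected component having this eigenvalue, and let $r$ be a vertex where a corresponding eigenvector is nonzero.

The double comb with $\lambda_0=0$ and $b=\lfloor n/8\rfloor$ has at most $4kl+4b\le n$ vertices and maximum degree at most $D$. By (5), its gap is at most $2(8k^{-n/48})^{2b}\le D^{-cn^2}$.

(iii) Let $a=\lfloor n/4\rfloor$, and define $W\in\mathcal S^a$ by

$$W_{jl}=\begin{cases}1,&j+l=a+1,\\ h,&j+l=a+2,\\ 0,&\text{otherwise.}\end{cases}\tag{6}$$

Reversing the rows gives $I+hN$, where $N$ is a nilpotent shift. Thus $W$ is invertible, and its inverse has an entry of modulus $h^{a-1}$. So $W$ has a nonzero eigenvalue of modulus at most $\epsilon=h^{1-a}$. Each row has at most two nonzero entries. Choose $r$ as in (ii), and apply (5) with $\lambda_0=0$ and $b=\lfloor n/8\rfloor$.

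(iv) We keep $W$, $r$ and $\epsilon$ from (iii), and use a more efficient chain. Take $b=2\lfloor n/8\rfloor$. Since $b$ is even, $K$ is invertible, with

$$(K^{-1})_{2j-1,\,2l}=(K^{-1})_{2l,\,2j-1}=(-1)^{l-j}\qquad(j\le l),$$

and all other entries zero. Moreover, $K_{-1}^{-1}=K^{-1}+ww^T$, where $w=K^{-1}e_b$. With $S=\operatorname{Diag}((-1)^{\lceil j/2\rceil})$, the matrices

$$B_+=SK^{-1}S,\qquad B_-=SK_{-1}^{-1}S$$

therefore have entries in $\{0,1\}$. Their eigenvalues have modulus at least $1/2$.

For $z=1/\lambda$, the spectral theorem gives

$$g_+(\lambda)=z-z^2R_0(z),\qquad g_-(\lambda)=z-z^2R_{-1}(z).$$

Also $g_\pm(0)=-K_{11}=0$. By Lemma 4, Proposition 2 applies with $\lambda_0=0$ and $\delta=8(2\epsilon)^{2b-2}$. The direct sum of $A_+$ and $A_-$ has size $2(a+b)\le n$ and gap at most

$$8(2h^{1-a})^{2b-2}\le h^{-n^2/8+O(n)}.$$

In all four constructions, the assertion about signs follows from the location of $\lambda_\pm$ in Proposition 2. ∎

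We can now state the main theorem of this subsection. For positive integers $n,D,h$, let $\mathcal A(n,D,h)$ be the set of symmetric $n\times n$ integer matrices with entries of modulus at most $h$ and at most $D$ nonzero entries per row.

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ such that, for all $n\ge n_0$, $3\le D\le n$ and $h\ge1$,*

$$(2Dh)^{-n^2/2}\le\min_{A\in\mathcal A(n,D,h)}\operatorname{gap}(A)\le(Dh)^{-cn^2}.\tag{7}$$

*The least gap of a graph on $n$ vertices is $n^{-\Theta(n^2)}$. The least gap of a tree on at most $n$ vertices is $2^{-\Theta(n^2)}$.*

*Proof.* The lower bound in (7) follows from Lemma 1(ii), because $\|A\|\le Dh$. For the upper bound, use Proposition 3(ii) if $D\ge h$ and Proposition 3(iii) otherwise, and pad with zeros. The statement for graphs follows in the same way with $D=n$ and $h=1$.

For trees, Proposition 3(i) gives the upper bound. Conversely, let $\mu_j$ be the distinct eigenvalues of a tree $A$ on at most $n$ vertices. Then

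$$\sum_{j<l}(\mu_j-\mu_l)^2\le n\operatorname{tr}A^2\le2n^2 .$$

The product of these squared differences is a positive integer. Applying $x\le e^{x/e}$ to all factors but the smallest gives $\operatorname{gap}(A)^2\ge e^{-2n^2/e}$. ∎

Theorem 2 determines the worst case of the constant in (1). Let $\Gamma(X)$ be the infimum of the constants that can replace $4/r_m$ there, for every $m$ and all sufficiently small $\Delta$.

**Corollary 2.** *Let $n$ be sufficiently large.*

*(i) For $3\le D\le n$ and $h\ge1$, the maximum of $\Gamma(X)$ over $\mathcal A(n,D,h)$ is $(Dh)^{\Theta(n^2)}$.*

*(ii) For $h\ge27$, some $X\in\mathcal A(n,n,h)$ satisfies $0<\lambda_1(X)-\lambda_2(X)\le h^{-cn^2}$.*

*Proof.* (i) For scalar $X$ we have $\Gamma(X)=0$. Otherwise, (1) gives $\Gamma(X)\le8/\operatorname{gap}(X)$.

Let $u,v$ be unit eigenvectors for two eigenvalues at distance $\operatorname{gap}(X)$, and let $m$ be the first index of the larger one. For $\Delta=\tau(uv^T+vu^T)$, a $2\times2$ computation gives

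$$\lambda_m(X+\Delta)=\lambda_m(X)+\frac{\tau^2}{\operatorname{gap}(X)}+O(\tau^4).$$

Hence $\Gamma(X)\ge1/\operatorname{gap}(X)$, and Theorem 2 applies.

(ii) Let $A$ be the matrix of Proposition 3(iii), with $k=\lfloor\sqrt{h/3}\rfloor\ge3$ in place of $h$. We claim that each of $A_\pm$ has only one eigenvalue in $[-1/16,1/16]$, counted with multiplicity.

The matrices $B_\pm$ are invertible at $\lambda=0$, because each path vertex has its own leaf. Thus $\lambda I-B_\pm$ is invertible on the whole interval, and $|g_\pm|\le1/2$ there. By the Schur complement, the multiplicity of $\lambda$ in $A_\pm$ equals its multiplicity in $W+g_\pm(\lambda)e_re_r^T$.

All but one of the singular values of $I+kN$ are at least $k-1\ge2$. So only one ordered eigenvalue $\nu(\lambda)$ of $W+g_\pm(\lambda)e_re_r^T$ can enter the interval. This function is nonincreasing, so $\nu(\lambda)=\lambda$ has at most one solution. The claim follows.

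The two largest eigenvalues of $-A^2$ are therefore $-\lambda_+^2$ and $-\lambda_-^2$. They are distinct and differ by at most $|\lambda_+-\lambda_-|\le h^{-cn^2}$. The entries of $A^2$ are at most $3k^2\le h$. Pad $-A^2$ with diagonal entries $-1$ to obtain $X$. ∎

### 4.2 Hermitian matrices over the Gaussian integers

For Hermitian matrices, Theorem 1 has an exact arithmetic counterpart. The following proposition takes the place of Lemma 2.

**Proposition 4.** *For each $d$ there is a positive integer $c_d$ with the following property. Let $\alpha$ be a totally real algebraic integer of degree $d$ such that $\mathbb Q(\alpha)$ embeds in $\mathbb Q_2$. Then the conjugates of $c_d\alpha$ are the eigenvalues of a $d\times d$ Hermitian matrix over $\mathbb Z[i]$.*

*Proof.* Let $\mathbb K=\mathbb Q(\alpha)$ and $\mathbb L=\mathbb K(i)$. We write $\mathfrak d$ for the different of an extension.

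By class field theory [14, Chapter VI], the norm from the class group of $\mathbb L$ to the narrow class group of $\mathbb K$ has cokernel $\operatorname{Gal}((\mathbb L\cap\mathbb H)/\mathbb K)$. Here $\mathbb H$ is the narrow Hilbert class field of $\mathbb K$, which is unramified at all finite primes. Since $\mathbb Q_2(i)/\mathbb Q_2$ is ramified, $\mathbb L/\mathbb K$ is ramified at a prime above $2$. The norm is therefore onto.

Consequently there are a totally positive $\gamma\in\mathbb K$ and a fractional ideal $\mathfrak a$ of $\mathbb L$ such that

$$\gamma\,\mathfrak a\bar{\mathfrak a}=\mathfrak d_{\mathbb K/\mathbb Q}^{-1}\mathcal O_{\mathbb L}.$$

The formula

$$\langle x,y\rangle=2\operatorname{Tr}_{\mathbb L/\mathbb Q(i)}(\gamma x\bar y)$$

defines a positive definite Hermitian form on $\mathbb L$. Multiplication by $\alpha$ is self-adjoint for this form and preserves the $\mathbb Z[i]$-lattice $\mathfrak a$, which has rank $d$.

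Multiplicativity of the different gives $2\mathfrak d_{\mathbb L/\mathbb Q(i)}=\mathfrak d_{\mathbb L/\mathbb K}\mathfrak d_{\mathbb K/\mathbb Q}$. The dual lattice of $\mathfrak a$ is thus

$$(2\gamma\bar{\mathfrak a}\,\mathfrak d_{\mathbb L/\mathbb Q(i)})^{-1}=\mathfrak d_{\mathbb L/\mathbb K}^{-1}\mathfrak a .$$

Since $\mathfrak d_{\mathbb L/\mathbb K}$ divides $2$, this dual lies between $\mathfrak a$ and $\frac12\mathfrak a$. Hence $\mathfrak a$ is integral, and its determinant divides $2^d$. In particular, the determinant is a norm from $\mathbb Q(i)$.

Landherr's theorem [15, Chapter 10] states that positive definite Hermitian forms over $\mathbb Q(i)$ are classified by rank and by determinant modulo norms. So $\mathbb L$ has an orthonormal basis over $\mathbb Q(i)$.

By reduction theory, positive definite integral Hermitian lattices of given rank and determinant fall into finitely many isometry classes. We may therefore choose the orthonormal basis so that its $\mathbb Z[i]$-span $\Lambda$ satisfies

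$$k\mathfrak a\subset\Lambda\subset k^{-1}\mathfrak a,$$

with a positive integer $k$ depending only on $d$. Multiplication by $k^2\alpha$ preserves $\Lambda$. Its matrix in this basis is Hermitian over $\mathbb Z[i]$ and has the required eigenvalues, with $c_d=k^2$. ∎

**Theorem 3.** *Fix $p,q\ge1$. For $h\ge1$, let $\delta_{p,q}(h)$ be the least nonzero distance between an eigenvalue of a $p\times p$ matrix and an eigenvalue of a $q\times q$ matrix, both Hermitian over $\mathbb Z[i]$ with entries of modulus at most $h$. There are $c,C>0$, depending only on $p$ and $q$, such that*

$$c\,h^{1-pq}\le\delta_{p,q}(h)\le C\,h^{1-pq}.$$

*In particular, for each $n\ge2$ and $h\ge1$, some $n\times n$ Hermitian matrix over $\mathbb Z[i]$ with entries of modulus at most $h$ has gap at most $C_nh^{1-\lfloor n^2/4\rfloor}$.*

*Proof.* The characteristic polynomials have coefficients in $\mathbb Z[i]\cap\mathbb R=\mathbb Z$. The lower bound thus follows from Lemma 1(ii).

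For the upper bound, we may assume that $p\le q$ and that $h$ is large. Take $F,G,\lambda,\mu$ from Proposition 1. Zero is a simple root of $F(\cdot,1,0)$ and of $G(\cdot,1,0)$. By Hensel's lemma, there is an integer $l\ge0$ such that $F(\cdot,1,\tau)$ and $G(\cdot,1,\tau)$ have roots in $\mathbb Q_2$ for every $\tau\in2^l\mathbb Z_2$.

Let $N$ be a common denominator of the coefficients of $F$ and $G$. For a large odd integer $H$, set

$$\alpha=NH\lambda(2^l/H),\qquad\beta=NH\mu(2^l/H).$$

These are $N$ times roots of $F(\cdot,H,2^l)$ and $G(\cdot,H,2^l)$. They are therefore totally real algebraic integers of degrees $p'\le p$ and $q'\le q$, with all conjugates $O(H)$. Proposition 1 gives

$$0<|\alpha-\beta|=O(H^{1-pq}).$$

Lemma 1(ii) now forces $p'=p$ and $q'=q$ for large $H$. Hence $F(\cdot,1,2^l/H)$ and $G(\cdot,1,2^l/H)$ are irreducible over $\mathbb Q$. Both have roots in $\mathbb Q_2$, so $\mathbb Q(\alpha)$ and $\mathbb Q(\beta)$ embed in $\mathbb Q_2$.

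By Proposition 4, the numbers $c_pc_q\alpha$ and $c_pc_q\beta$ are eigenvalues of Hermitian matrices over $\mathbb Z[i]$ of sizes $p$ and $q$. These matrices have norms, and hence entries, of size $O(H)$. Choosing $H$ comparable to a small constant multiple of $h$ proves the upper bound. The last assertion follows by taking a direct sum with $p=\lfloor n/2\rfloor$ and $q=\lceil n/2\rceil$. ∎

## 5 Worst-case splitting order and gaps of singular values

We finally transfer the results to the singular values $\sigma_1(Z)\ge\dots\ge\sigma_n(Z)$ of a real $n\times n$ matrix $Z$. They are the $n$ largest eigenvalues of

$$\widehat Z=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}\in\mathcal S^{2n}.$$

**Theorem 4.**

*(i) For $n\ge2$, the largest finite value of $\operatorname{ord}(\sigma_m(Z+tE)-\sigma_{m+1}(Z+tE))$, over real $n\times n$ matrices $Z,E$ and $m<n$, lies between $\lfloor n^2/4\rfloor$ and $n(2n-1)$.*

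*(ii) Let $n$ be sufficiently large, $3\le D\le n$ and $h\ge1$. Consider the $n\times n$ integer matrices with entries of modulus at most $h$ and at most $D$ nonzero entries in each row and column. The least distance between two distinct singular values of such a matrix lies between $(2Dh)^{-2n^2}$ and $(Dh)^{-cn^2}$.*

*Proof.* The upper bound in (i) and the lower bound in (ii) follow from Lemma 1, applied to $\widehat Z+t\widehat E$ and to $\widehat Z$.

For the lower bound in (i), take the pencil of Corollary 1 and add a large multiple of the identity. For small $t$, its eigenvalues are then its singular values.

For the upper bound in (ii), take the matrices used in Theorem 2. By Proposition 3, their two close eigenvalues have the same sign. Their absolute values are therefore distinct singular values at the same distance. ∎
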